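# The limits of extrapolation for possibly truncated tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beirlant, Fraga Alves and Gomes (2016) raised the problem of estimating an extreme quantile when it is not known whether the tail is truncated. We determine how well this can be done. Let the exceedance probability be $p\sim c/n$, and call an estimate successful if its return period, relative to the true one, falls in a given interval whose ends have ratio $R$. The supremum of the success probabilities that can be guaranteed asymptotically, over all high truncation points, is
$$\Big(\sum_{j\ge0}e^{-c(R^j-1)}\Big)^{-1}.$$
This formula holds on the whole max-domain of attraction with index $\xi$ if and only if $\xi\ge-1/2$, and it needs no second order condition. We also describe all possible trade-offs between the truncated and the non-truncated case. The supremum is not attained, for a reason that is present even without truncation: no estimator of the $1/n$ quantile, or of the law of the sample maximum, is consistent at every distribution of a domain of attraction. Under a second order condition we attain the bound with a simple modification of Weissman's estimator. There we also find the minimax rate for all combinations of a high quantile and a high truncation level at which consistency is possible.

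## 1 Introduction

Let $W$ be a positive random variable with continuous distribution function $F$, right tail function $\bar F=1-F$ and quantile function $Q$. Insurance losses, seismic energies and burnt areas are commonly described by a Pareto (Pa) type tail $\bar F(x)=x^{-\alpha}\ell_F(x)$, with $\ell_F$ slowly varying, although they cannot be arbitrarily large. As in Aban *et al.* (2006), we therefore observe $n$ independent copies of
$$X=_d W\mid W<T,$$
where $T\le\infty$ is unknown. The order statistics are $X_{1,n}\le\dots\le X_{n,n}$, and $d=\bar F(T)$ is the truncated mass. The quantile $q_p$ that $X$ exceeds with probability $p$ satisfies
$$\bar F(q_p)=v:=d+(1-d)p.\tag{1}$$
The case $p=0$ corresponds to the endpoint.

Beirlant *et al.* (2016) constructed an estimator of $q_p$ intended for use both with and without truncation. It is very accurate under rough truncation. Under light truncation it carries an error of order $1/(np)$ which the Weissman (1978) estimator does not have, and it is inconsistent outside the range of the sample. These authors therefore advised testing for truncation first and extrapolating in the classical way if none is found. Beirlant *et al.* (2017) extended the method to all max-domains of attraction with extreme value index $\xi>-1/2$, and Beirlant *et al.* (2019) applied it to maximum earthquake magnitudes. For the parametric version of that problem, Holschneider *et al.* (2011) stressed that upper confidence bounds for $T$ can be infinite. These works study particular procedures. They leave open how well one *can* extrapolate when truncation is possible.

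For non-truncated tails, minimax lower bounds over second order classes were obtained by Hall and Welsh (1984), Drees (2001), Novak (2014) and Carpentier and Kim (2015); see Sasaki and Wang (2022) for confidence intervals. Beirlant and Devroye (1999) and Mossel and Ohannessian (2015) showed that the density of the maximum, respectively the probability mass beyond the maximum, cannot be estimated consistently for all distributions. These two results do not confine the distributions to a domain of attraction. The latter authors read theirs as a justification of the regularity assumptions of extreme value theory.

The purpose of this paper is to answer the question left open above. There are three parts to the answer.

* At and beyond the border of the sample we find the exact minimax success probability and all attainable compromises between truncation levels. Only the domain of attraction condition is used, and $\xi=-1/2$ turns out to be the exact boundary of the result.
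* Even with $T=\infty$ and $\xi$ known, the domain of attraction condition alone permits consistent quantile estimation only when $np\to\infty$. In that range the empirical quantile is already consistent.
* Under a second order condition we find the minimax rate as a function of $(n,p,d)$. The $1/(np)$ error of Beirlant *et al.* (2016) is unavoidable, including its constant.

Section 2 introduces the accuracy criterion, Section 3 the estimators, and Section 4 gives some numerical values. The theorems are stated in Section 5. All proofs are in the supplementary material.

## 2 Truncation at the border of the sample

Fix $0<a<1<b$ and put $R=b/a$. We say that an estimator $\hat q$ of $q_p$ *succeeds* if
$$a<\bar F(\hat q)/\bar F(q_p)<b.\tag{2}$$
This criterion compares return periods under the parent distribution, so it is meaningful for every $\xi$. For a Pa-type tail, the requirement $1/K<\hat q/q_p<K$ corresponds asymptotically to $a=K^{-\alpha}$ and $b=K^{\alpha}$.

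Let $np\to c\in(0,\infty)$, and let $T=T_n$ be such that $d\to0$. Along subsequences we may assume that
$$nv\to s\in[c,\infty],\qquad nd\to\lambda:=s-c.$$
There are three cases.

* If $\lambda=0$, the sample cannot be distinguished from a non-truncated one.
* If $\lambda=\infty$, the sample maximum succeeds with probability tending to one. This case includes rough truncation.
* If $0<\lambda<\infty$, truncation changes $q_p$ substantially but cannot be detected with certainty. In the terminology of Beirlant *et al.* (2016) this is still light truncation.

For a class $\mathcal C$ of parent distributions, the *guarantee* of a sequence of estimators is
$$g(s)=\inf\ \liminf_{n\to\infty}\ \mathbb P_{F,T_n}(\hat q\text{ succeeds}),\qquad s\in[c,\infty].$$
The infimum is over $F\in\mathcal C$ and over the sequences $T_n$ with $d\to0$ and $nv\to s$. The minimax success probability is
$$M(\mathcal C)=\sup_{\hat q}\ \inf_{s}g(s).$$
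We will compare it with
$$\Pi=\Pi(c,R):=\Big(\sum_{j\ge0}e^{-\lambda_j}\Big)^{-1},\qquad \lambda_j=c(R^j-1).\tag{3}$$

Two kinds of classes will be used. First, $\mathcal D(\xi)$ denotes the continuous distributions on $(0,\infty)$ in the max-domain of attraction with index $\xi$, and
$$\mathcal D_+=\bigcup_{\xi\ge-1/2}\mathcal D(\xi).$$
Put $\gamma=\max(-\xi,0)$, $V(u)=\log Q(1-u)$ and
$$h_\gamma(y)=\frac{1-y^\gamma}{\gamma},\qquad h_\gamma^{-1}(z)=(1-\gamma z)_+^{1/\gamma},$$
read as $-\log y$ and $e^{-z}$ when $\gamma=0$. For $F\in\mathcal D(\xi)$ there is a function $\sigma>0$ such that, as $u\downarrow0$ and locally uniformly in $y>0$,
$$\frac{V(uy)-V(u)}{\sigma(u)}\to h_\gamma(y),\qquad \frac1u\,\bar F\big(e^{V(u)+\sigma(u)h_\gamma(y)}\big)\to y;\tag{4}$$
see de Haan and Ferreira (2006, Theorem 1.1.6 and Section 3.5).

Second, fix $\beta>0$, $A>1$ and $0<\alpha_-<\alpha_+$. Following Hall and Welsh (1984), let $\mathcal P$ consist of the continuous distributions which have, on $[A,\infty)$, a density
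$$\alpha Cx^{-\alpha-1}(1+r(x)),\qquad |r(x)|\le Ax^{-\alpha\beta},\tag{5}$$
for some $\alpha\in[\alpha_-,\alpha_+]$ and $C\in[1/A,A]$. Here $\beta$ plays the role of $-\rho$, where $\rho$ is the usual second order parameter.

## 3 Estimators of extreme quantiles

Throughout, $Z_j=\log X_{n-j+1,n}$ and $E$ is a standard exponential random variable.

*The rule for a known parent.* If $F$ is known, then $X_{n,n}$ is sufficient for $T$, and $n\bar F(X_{n,n})+c\to_d s+E$. One estimate cannot succeed at two values of $s$ whose ratio is at least $R$. We therefore call $s_0<\dots<s_J$ a *chain* if $s_0\ge c$ and $s_{j+1}\ge Rs_j$ for all $j$. A continuous function $\pi:[c,\infty)\to[0,1]$ is called *feasible* if
$$\sum_{j=0}^J\pi(s_j)e^{-(s_j-s_0)}\le1\quad\text{for every chain.}\tag{6}$$
For feasible $\pi$ define
$$S(s)=\sup_{\text{chains with }s_0\ge s}\ \sum_j\pi(s_j)e^{-s_j},\qquad \tau(y)=\sup\big(\{c\}\cup\{t\ge c:S(t)\ge e^{-y}\}\big).\tag{7}$$
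With $Y=n\bar F(X_{n,n})$, the rule we want to imitate reports the parent quantile with exceedance probability $a\tau(Y+c)/n$.

For the constant function $\pi\equiv\Pi$ we have $S(s)=\Pi\sum_{j\ge0}e^{-sR^j}$. Then $e^sS(s)$ decreases from the value 1 at $s=c$, so this function is feasible. In this case, for $y\ge c$, the number $\tau(y)$ is the solution of
$$\Pi\sum_{j\ge0}e^{-\tau R^j}=e^{-y}.\tag{8}$$

*An estimator for $\mathcal D_+$.* We use a fixed number of top order statistics, as Müller and Wang (2017) do for non-truncated tails. Take integers $l,m,k$ with $\max(l,2^m)\le k$. Let
$$\tilde\gamma_j=\log_2\frac{Z_{2j}-Z_{4j}}{Z_j-Z_{2j}}$$
be the Pickands (1975) statistic with its sign reversed, and let $\hat\gamma$ be the point of $[0,1/2]$ closest to $\tilde\gamma_k$. Put
$$\hat\sigma=\frac{Z_k-Z_{2k}}{h_{\hat\gamma}(k)-h_{\hat\gamma}(2k)},\qquad \hat\mu=\frac1m\sum_{i=1}^m\big(Z_{2^i}-\hat\sigma h_{\hat\gamma}(2^i)\big),\qquad \hat Y=h_{\hat\gamma}^{-1}\Big(\frac{Z_1-\hat\mu}{\hat\sigma}\Big).$$
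The estimator is
$$\log\hat q=\begin{cases}\hat\mu+\hat\sigma h_{\hat\gamma}\big(a\tau(\hat Y+c)\big)&\text{if }\tilde\gamma_l\le3/4,\\ Z_1&\text{otherwise.}\end{cases}\tag{9}$$
Averaging over dyadic ranks in $\hat\mu$ is what allows us to include $\xi=-1/2$.

*Estimators for $\mathcal P$.* Now let $k=\lceil n^\theta\rceil$ with $0<\theta<1$. Let $H=k^{-1}\sum_{j=1}^k(Z_j-Z_{k+1})$ be the Hill statistic, and put
$$L=Z_1-Z_{k+1},\qquad \varphi(t)=\frac1t-\frac1{e^t-1}.$$
The likelihood equation of Aban *et al.* (2006) reads $H=L\varphi(\alpha L)$. We let $\hat\alpha$ minimize $|H-L\varphi(\alpha L)|$ over $[\alpha_-,\alpha_+]$, and we put $\tilde Y=(k+1)e^{-\hat\alpha L}$.

The estimator of Beirlant *et al.* (2016) is
$$\hat q^{\,T}=X_{n-k,n}\Big(\frac{(n+1)\hat D+k+1}{(n+1)(\hat D+p)}\Big)^{1/\hat\alpha},\qquad (n+1)\hat D=\frac{\tilde Y-1}{1-e^{-\hat\alpha L}}.$$
Substituting $\hat D$ shows that it is a weighted power mean of two order statistics:
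$$(\hat q^{\,T})^{-\hat\alpha}=(1-w)X_{n,n}^{-\hat\alpha}+wX_{n-k,n}^{-\hat\alpha},\qquad w=\frac{(n+1)p-1}{k}.\tag{10}$$
If the right side is not positive, we set $\hat q^{\,T}=X_{n,n}$.

When $np\to c$ we propose instead, with $\tau$ from (8),
$$\tilde q=\begin{cases}X_{n-k,n}\Big(\dfrac{k+1}{a\tau(\tilde Y+c)}\Big)^{1/\hat\alpha}&\text{if }\tilde Y\le\log k,\\ X_{n,n}&\text{otherwise.}\end{cases}\tag{11}$$
The first line is Weissman's formula at a data-dependent level. The variable $\tilde Y$ which sets that level is essentially the test statistic of Aban *et al.* (2006).

Finally, for the case $nv\to\infty$, take
$$u_*=n^{-1/(2\beta+1)},\qquad k=\lceil nu_*\rceil,\qquad \hat d=u_*/\min(1,L),$$
and define
$$\hat q^{\,*}=\begin{cases}\hat q^{\,T}&\text{if }np\,\hat d^{\,2\beta}<1,\\ X_{n-\lfloor np\rfloor,n}&\text{otherwise.}\end{cases}\tag{12}$$

## 4 A numerical illustration

Take $a=1/2$ and $b=2$, so that the return period has to be correct within a factor of two. Let $F\in\mathcal P$ and $c\le1$.

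In practice $\hat q^{\,T}$ is used with $\max(\hat D,0)$ in place of $\hat D$. By Proposition 2 below, $n\bar F(\hat q^{\,T})$ then converges in distribution to $c+(\lambda+E-1)_+$. The limiting success probability is $1-e^{-1-c}$ at $\lambda=0$, and it tends to $e^{c-1}-e^{-1-2c}$ as $\lambda\downarrow c$. The smaller of these two numbers bounds the worst case from above. The table evaluates these formulas and (3); no simulation is involved.

| $c=\lim np$ | 1 | 0.5 | 0.1 | 0.01 |
|---|---|---|---|---|
| Optimum $\Pi(c,4)$, attained by (11) | 0.953 | 0.817 | 0.509 | 0.291 |
| Upper bound on the worst case of $\hat q^{\,T}$ | 0.865 | 0.471 | 0.105 | 0.011 |

For a return period of ten times the length of the record, the best possible guarantee is thus about one half. The existing estimator guarantees about one tenth at most.

## 5 Asymptotic optimality and its limits

**Theorem 1.** *Let $np\to c\in(0,\infty)$.*

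*(a) $M(\mathcal C)=\Pi(c,R)$ for every non-empty $\mathcal C\subset\mathcal D_+$. In particular this holds for a single known parent, for $\mathcal D(\xi)$ with $\xi\ge-1/2$, and for $\mathcal D_+$ itself.*

*(b) $M(\mathcal D(\xi))<\Pi(c,R)$ for every $\xi<-1/2$.*

Part (a) is a special case of the following description of all possible guarantees.

**Theorem 2.** *Let $np\to c\in(0,\infty)$.*

*(a) For every non-empty class of continuous parents, the guarantee $g$ of any sequence of estimators satisfies the inequalities (6).*

*(b) Let $\pi$ be feasible and $\eta>0$. There are fixed integers $l,m,k$ for which the guarantee of (9) over $\mathcal D_+$ satisfies $g\ge\pi-\eta$ on $[c,\infty)$ and $g(\infty)=1$.*

**Remark 1.** For $\xi\ge-1/2$, complete knowledge of the parent does not improve the minimax value: the whole loss is due to $T$. A chain with two elements gives
$$g(s)\le(1-g(c))\,e^{s-c}\qquad\text{for }Rc\le s<\infty.$$
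An estimator which is consistent without truncation therefore has guarantee zero at all these $s$. The inequality applies in particular to every procedure that tests for truncation and then extrapolates. Note also that $\Pi\sim\log R/\log(1/c)$ as $c\to0$. The value $-1/2$ is the familiar boundary of regularity for endpoint problems (Smith, 1985). Below it, the location of the parent cannot be learned precisely enough.

The next result concerns non-truncated samples from a fixed distribution. Among other things, it shows that $\eta$ cannot be dropped from Theorem 2(b).

**Theorem 3.** *Let $T=\infty$ and $\xi\in\mathbb R$, and let $n$ run through any infinite set of integers. Let $\hat x_n$ and $\hat p_n$ be statistics with $0<\hat p_n\le c_1/n$ for some constant $c_1$. Suppose that for every $F\in\mathcal D(\xi)$ there is an $\epsilon>0$ such that*
$$\mathbb P_F\big(\bar F(\hat x_n)\le\epsilon\hat p_n\big)\to0.$$
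*Then there are an $F_*\in\mathcal D(\xi)$ and a subsequence along which $\bar F_*(\hat x_n)/\hat p_n\to\infty$ in $\mathbb P_{F_*}$-probability.*

**Corollary.** *Fix $\xi\in\mathbb R$, and let $T=\infty$ in (a)–(c).*

*(a) Let $0<p\to0$. An estimator with $\bar F(\hat q)/p\to_p1$ for every $F\in\mathcal D(\xi)$ exists if and only if $np\to\infty$. For $\xi>0$ this property is equivalent to $\hat q/q_p\to_p1$.*

*(b) No estimator $\hat G_n$ of the distribution function of the maximum satisfies $\sup_x|\hat G_n(x)-F^n(x)|\to_p0$ for every $F\in\mathcal D(\xi)$.*

*(c) No estimator of $\bar F(X_{n,n})$ is consistent in ratio for every $F\in\mathcal D(\xi)$.*

*(d) No estimator has guarantee $g\ge\Pi$ over $\mathcal D(\xi)$.*

**Remark 2.** These statements concern pointwise consistency. No uniformity in $F$ is required, and all data-driven thresholds and resampling schemes are covered. They contrast with the Hill estimator, which is consistent for every Pa-type distribution (Mason, 1982). Part (c) shows that the impossibility found by Mossel and Ohannessian (2015) for continuous tails persists for Pa-type tails with known index.

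We now turn to the class $\mathcal P$. With $\log_+=\max(\log,0)$, put
$$B_n=\max(v,u_*)^\beta\Big(1+\log_+\frac{u_*}{v}\Big),\qquad r_n=\frac{1+\min\{\sqrt{np},\ npB_n\}}{nv}.\tag{13}$$
By a *neighbouring model* we mean a sequence of parents $F_n'\in\mathcal P$ and truncation points $T_n'$ whose level (1) satisfies $v'/v\to1$. Its quantities are marked with a prime.

**Theorem 4.** *Let $F=F_n\in\mathcal P$, $T=T_n\le\infty$ and $p=p_n\ge0$ be arbitrary sequences with $v\to0$. In (a)–(c) assume $nv\to\infty$.*

*(a) $\log(\hat q^{\,*}/q_p)=O_p(r_n)$.*

*(b) There is a $c_0>0$, depending only on $\mathcal P$, such that for every sequence of estimators there is a neighbouring model with*
$$\liminf_n\mathbb P'\big(|\log(\hat q/q_p')|\ge c_0r_n\big)\ge c_0.$$

*(c) If $npB_n\to0$, then $\alpha nv\log(\hat q^{\,*}/q_p)\to_d1-E$, and the same holds for $\hat q^{\,T}$ with $k=\lceil nu_*\rceil$. This limit gives mass $1-e^{-t}$ to $(1-t,1)$, which cannot be improved: for every interval $I$ of length $t<\infty$ and every sequence of estimators there is a neighbouring model with*
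$$\limsup_n\mathbb P'\big(\alpha'nv'\log(\hat q/q_p')\in I\big)\le1-e^{-t}.$$

*(d) If $np\to c\in(0,\infty)$, then $\liminf_n\mathbb P(\tilde q\text{ succeeds})\ge\Pi(c,R)$ for every choice of $\theta\in(0,1)$.*

**Remark 3.** For the endpoint the rate is $1/(nd)$, whatever the value of $\beta$. For $d\le p\le u_*$ it is of order
$$\frac1{np}+u_*^\beta\Big(1+\log\frac{u_*}{p}\Big).$$
The second term is the usual error of Weissman's estimator. The first is the cost of allowing for truncation. It dominates whenever $np=o(n^{\beta/(2\beta+1)}/\log n)$, a range which reaches far into the sample. The estimator in (d) does not use $\beta$.

## 6 Conclusion

We have determined what can be achieved in the extrapolation problem of Beirlant *et al.* (2016, 2017). The main findings are the following.

* For $p$ of order $1/n$, the best guarantee is given by (3) exactly when $\xi\ge-1/2$, and (6) describes all possible trade-offs. For Pa-type tails with a second order bound, the estimator (11) attains the optimum.
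* The domain of attraction condition alone gives consistent quantile estimation at no level beyond those covered by the empirical quantile.
* When $n(p+d)\to\infty$, the estimator of Beirlant *et al.* (2016), combined with the empirical quantile as in (12), is rate optimal at every high truncation level.

We have not found the exact minimax value for $\xi<-1/2$. The estimator (12) adapts to $T$ but uses $\beta$.

## References

Aban, I.B., Meerschaert, M.M., Panorska, A.K. (2006). Parameter estimation for the truncated Pareto distribution. *J. Amer. Statist. Assoc.* 101, 270–277.

Beirlant, J., Devroye, L. (1999). On the impossibility of estimating densities in the extreme tail. *Statist. Probab. Lett.* 43, 57–64.

Beirlant, J., Fraga Alves, M.I., Gomes, M.I. (2016). Tail fitting for truncated and non-truncated Pareto-type distributions. *Extremes* 19, 429–462. arXiv:1505.05189.

Beirlant, J., Fraga Alves, M.I., Reynkens, T. (2017). Fitting tails affected by truncation. *Electron. J. Stat.* 11, 2026–2065.

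Beirlant, J., Kijko, A., Reynkens, T., Einmahl, J.H.J. (2019). Estimating the maximum possible earthquake magnitude using extreme value methodology: the Groningen case. *Nat. Hazards* 98, 1091–1113.

Carpentier, A., Kim, A.K.H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica* 25, 1133–1144.

de Haan, L., Ferreira, A. (2006). *Extreme Value Theory: An Introduction.* Springer.

Drees, H. (2001). Minimax risk bounds in extreme value theory. *Ann. Statist.* 29, 266–294.

Hall, P., Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12, 1079–1084.

Holschneider, M., Zöller, G., Hainzl, S. (2011). Estimation of the maximum possible magnitude in the framework of a doubly truncated Gutenberg–Richter model. *Bull. Seismol. Soc. Am.* 101, 1649–1659.

Mason, D.M. (1982). Laws of large numbers for sums of extreme values. *Ann. Probab.* 10, 754–764.

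Mossel, E., Ohannessian, M.I. (2015). On the impossibility of learning the missing mass. arXiv:1503.03613.

Müller, U.K., Wang, Y. (2017). Fixed-$k$ asymptotic inference about tail properties. *J. Amer. Statist. Assoc.* 112, 1334–1343.

Novak, S.Y. (2014). Lower bounds to the accuracy of inference on heavy tails. *Bernoulli* 20, 979–989.

Pickands, J. (1975). Statistical inference using extreme order statistics. *Ann. Statist.* 3, 119–131.

Sasaki, Y., Wang, Y. (2022). On uniform confidence intervals for the tail index and the extreme quantile. arXiv:2210.05074.

Smith, R.L. (1985). Maximum likelihood estimation in a class of nonregular cases. *Biometrika* 72, 67–90.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *J. Amer. Statist. Assoc.* 73, 812–815.

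Zeytinoglu, M., Mintz, M. (1984). Optimal fixed size confidence procedures for a restricted parameter space. *Ann. Statist.* 12, 945–957.

---

## Supplementary material: Proofs

Let $U_1\le\dots\le U_n$ be uniform order statistics, and let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit rate Poisson process on $(0,\infty)$. We use the representation
$$u_j:=\bar F(X_{n-j+1,n})=d+(1-d)U_j,\qquad Z_j=V(u_j).$$
Any fixed number of the $nU_j$ converge jointly in distribution to the corresponding $\Gamma_j$.

**Proof of Theorem 2(a).** Lattices of hypotheses with disjoint tolerance intervals are a classical device for fixed-size confidence procedures; see Zeytinoglu and Mintz (1984). We combine this device with the nesting of truncated models.

If $T'\le T$ have truncated masses $d'\ge d$, then $\mathbb P_{F,T'}$ is $\mathbb P_{F,T}$ conditioned on $X_{n,n}<T'$. Hence, for every event $\mathcal A$,
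$$\mathbb P_{F,T}(\mathcal A)\ge\Big(\frac{1-d'}{1-d}\Big)^n\mathbb P_{F,T'}(\mathcal A).\tag{S1}$$
Given a chain, choose $T_j$ such that the level (1) equals $v_j=ps_j/c$. This is possible because $F$ is continuous, and then $nd_j\to s_j-c$. The events
$$\mathcal A_j=\{av_j<\bar F(\hat q)<bv_j\}$$
are disjoint, and (S1) gives
$$\liminf_n\mathbb P_{F,T_0}(\mathcal A_j)\ge g(s_j)e^{-(s_j-s_0)}.\tag{S2}$$
Summing over $j$ proves the claim. ∎

We record one consequence. Take $s_j=cR^j$ and $T_0=\infty$. The event $\{\bar F(\hat q)\le ap\}$ is disjoint from all the $\mathcal A_j$. So if $g\ge\Pi-\eta$ over $\mathcal C$, then
$$\limsup_n\mathbb P_{F,\infty}\big(\bar F(\hat q)\le ap\big)\le\eta/\Pi\qquad\text{for every }F\in\mathcal C.\tag{S3}$$

**Proof of Theorem 2(b).** We may assume $\eta<1$. The function $S$ is non-increasing. Feasibility, and prefixing $s$ to a chain, give
$$S(s)\le e^{-s},\qquad S(s)\ge\pi(s)e^{-s}+S(Rs).\tag{S4}$$
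In particular $c\le\tau(y)\le y$ for $y\ge c$.

Moreover $S$ is continuous. To see this, write $s_j=sx_j$ with $x_0\ge1$ and $x_{j+1}\ge Rx_j$. The function $\pi(t)e^{-t}$ is uniformly continuous in $\log t$, and the $j$th term of the sum in (7) is at most $e^{-cR^j}$. Thus $S$ is the supremum of an equicontinuous family.

If $nd\to\lambda<\infty$, then by (4) the variables $(Z_j-V(1/n))/\sigma(1/n)$, $j\le4k$, converge jointly to $h_\gamma(\lambda+\Gamma_j)$. The right side of (9) is location and scale equivariant in the $Z_j$. We therefore first study it in the *limit model*
$$Z_j=h_\gamma(\lambda+\Gamma_j),\qquad \gamma\in[0,1/2],\quad\lambda\ge0.$$

**Proposition 1.** *In the limit model, the following hold uniformly in $\gamma\in[0,1/2]$ and $\lambda\le\Lambda<\infty$. First, $\tilde\gamma_k\to_p\gamma$ as $k\to\infty$. Second,*
$$\Delta:=|\hat\gamma-\gamma|+|\hat\sigma-1|+|\hat\mu|\to_p0$$
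*as first $k\to\infty$ and then $m\to\infty$.*

**Proof.** We have $h_\gamma(x)-h_\gamma(y)=\int_x^yt^{\gamma-1}dt$ and $\lambda+\Gamma_{ik}=ik(1+O_p(k^{-1/2}))$ for $i=1,2,4$. Hence, uniformly,
$$\tilde\gamma_k-\gamma=O_p(k^{-1/2}),\qquad \hat\sigma=1+O_p(k^{-1/2}\log k).$$
For fixed $m$, the statistic $\hat\mu$ therefore differs by $o_p(1)$ from the average of $h_\gamma(\lambda+\Gamma_j)-h_\gamma(j)$ over $j=2,4,\dots,2^m$. Write
$$h_\gamma(\lambda+\Gamma_j)-h_\gamma(j)=-j^{\gamma-1}(\Gamma_j-j)+\varrho_j.$$
For each $j$, the supremum of $|\varrho_j|$ over $(\gamma,\lambda)$ is finite. When $\Gamma_j\ge j/2$, Taylor's formula bounds it by
$$\Lambda j^{-1/2}+2j^{-3/2}(\Lambda+|\Gamma_j-j|)^2.$$
This tends to zero almost surely by the law of the iterated logarithm, and so does the average of the remainders.

The linear terms have mean zero. For $j=2^i\le j'=2^{i'}$ their covariance is $(jj')^{\gamma-1}j\le2^{-(i'-i)/2}$. Their average thus has variance $O(1/m)$. ∎

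**Proof of Theorem 2(b)** (*cont'd*). We write $s=\lambda+c$ and choose the constants in the limit model. All choices are uniform in $\gamma\in[0,1/2]$.

*Step 1: the maximum.* Choose $\Lambda_0$ such that
$$\mathcal B=\{\sqrt a\,s<\lambda+\Gamma_1<\sqrt b\,s\}$$
has probability at least $1-\eta$ for all $\lambda\ge\Lambda_0$.

*Step 2: the switch.* For fixed $l$ and $\lambda\to\infty$, the statistic $\tilde\gamma_l$ converges almost surely, uniformly in $\gamma$, to
$$\log_2\frac{\Gamma_{4l}-\Gamma_{2l}}{\Gamma_{2l}-\Gamma_l}.$$
This variable tends to 1 as $l\to\infty$. Using also Proposition 1, we can choose $l$ and then $\Lambda_1\ge\Lambda_0$ such that
$$\mathbb P(\tilde\gamma_l<3/4)\ge1-\eta\ \text{ for }\lambda\le\Lambda_0,\qquad \mathbb P(\tilde\gamma_l>3/4)\ge1-\eta\ \text{ for }\lambda\ge\Lambda_1.$$

*Step 3: the first line of (9).* Let $\lambda\le\Lambda_1$. By (S4) and the continuity of $S$, there is a $\delta>0$, not depending on $\lambda$, such that $t_1=s(1+\delta)$ and $t_2=Rs/(1+\delta)$ satisfy $t_1<t_2$ and
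$$e^s\big(S(t_1)-S(t_2)\big)\ge\pi(s)-\eta.$$
The interval $I_s=\{y:S(t_2)<e^{-y}<S(t_1)\}$ lies in $(s,\infty)$. The left side of the last display is therefore $\mathbb P(s+\Gamma_1\in I_s)$. On $I_s$ we have $t_1\le\tau\le t_2$.

Let $I_s'$ be the open set of those $y<s+\log(1/\eta)$ for which $[y-\eta,y+\eta]\subset I_s$. Since the density of $\Gamma_1$ is at most 1,
$$\mathbb P(s+\Gamma_1\in I_s')\ge\pi(s)-4\eta.$$
The functions $h_\gamma(y)$ and $h_\gamma^{-1}(z)$ are jointly continuous in their two arguments, and $h_\gamma^{-1}(z)\le e^{-z}$. Hence there is a $\delta'>0$, not depending on $\gamma,\lambda,m,k$, with the following two properties on the event
$$\mathcal E=\{s+\Gamma_1\in I_s',\ \Delta<\delta'\}.$$
First, $|\hat Y-\lambda-\Gamma_1|\le\eta$, so that $a\tau(\hat Y+c)\in[as(1+\delta),\,bs/(1+\delta)]$. Second, the first line of (9) lies in
$$h_\gamma\big([as(1+\delta/2),\ bs/(1+\delta/2)]\big).$$
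By Proposition 1 we can choose $m$, and then $k\ge\max(l,2^m)$, such that $\mathbb P(\mathcal E)\ge\pi(s)-5\eta$.

*Step 4: finite $s$.* Consider the event
$$\mathcal E\cap\{\tilde\gamma_l<3/4\},\qquad \mathcal E\cap\mathcal B,\qquad\text{or}\qquad \mathcal B\cap\{\tilde\gamma_l>3/4\},$$
according as $\lambda\le\Lambda_0$, $\Lambda_0<\lambda\le\Lambda_1$ or $\lambda>\Lambda_1$. It has probability at least $\pi(s)-6\eta$. On it, the value of (9) lies in a non-random compact subset of $h_\gamma((as,bs))$.

Since $\lambda+\Gamma_1=h_\gamma^{-1}(Z_1)$, the event is described by an open subset of $\{Z_1>\dots>Z_{4k}\}$. By the portmanteau theorem, the normalized sample falls in this set with lower limiting probability at least $\pi(s)-6\eta$. By the second relation in (4) and $nv\to s$, the estimator then succeeds, for all large $n$. Thus $g(s)\ge\pi(s)-6\eta$.

*Step 5: $s=\infty$.* The maximum $Z_1$ is at least the average of the $Z_{2^i}$. Hence $(Z_1-\hat\mu)/\hat\sigma\ge h_{\hat\gamma}(2^m)$, that is, $\hat Y\le2^m$. It follows that $c\le\tau(\hat Y+c)\le2^m+c$, and so
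$$|\log\hat q-Z_1|\le K(Z_1-Z_{4k})$$
for a non-random constant $K$.

If $d\to0$ and $nd\to\infty$, then $u_j/d\to_p1$ for $j\le4k$. By (4), $Z_j=V(d)+o_p(\sigma(d))$, and the same then holds for $\log\hat q$. Therefore $\bar F(\hat q)/d\to_p1$. Since $v/d\to1$, we obtain $g(\infty)=1$. Replacing $\eta$ by $\eta/6$ completes the proof. ∎

**Proof of Theorem 1.** For (a), apply Theorem 2(a) to the chains $s_j=cR^j$, $j\le J$, let $J\to\infty$, and apply Theorem 2(b) to $\pi\equiv\Pi$.

For (b), let $\kappa=-1/\xi\in(0,2)$. For $\vartheta\in\mathbb R$, let $F_\vartheta\in\mathcal D(\xi)$ be the law of $W$ when $\vartheta-\log W$ has the density $f(t)=\kappa t^{\kappa-1}e^{-t^\kappa}$ on $(0,\infty)$. Write $\mathbb P_\vartheta$ for the law of the non-truncated sample. Suppose that an estimator has $g\ge\Pi-\eta$ over $\mathcal D(\xi)$. We show that $\eta$ is bounded below by a positive constant.

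Since $a<1$, we can fix $J\ge1$ and $y,y'$ with $acR^J<y<y'<\lambda_J$. Put $z=(y/n)^{1/\kappa}$, $z'=(y'/n)^{1/\kappa}$ and
$$\mathcal G_\vartheta=\{\log\hat q>\vartheta-z,\ Z_1<\vartheta-z'\}.$$
Note that $n\bar F_\vartheta(e^{\vartheta-z})\to y$. For the chain $s_j=cR^j$ and large $n$, each $\mathcal A_j$ with $j<J$ therefore implies $\log\hat q>\vartheta-z$. Also $\mathbb P_\vartheta(Z_1<\vartheta-z')=e^{-y'}\ge e^{-\lambda_J}$. Hence (S2) gives
$$\liminf_n\mathbb P_\vartheta(\mathcal G_\vartheta)\ge(\Pi-\eta)\sum_{j<J}e^{-\lambda_j}-1+e^{-\lambda_J}\ge\delta_0-\frac\eta\Pi,\tag{S5}$$
where, because $\lambda_{J+i}-\lambda_J=R^J\lambda_i$,
$$\delta_0=e^{-\lambda_J}\Big(1-\Pi\sum_{i\ge0}e^{-R^J\lambda_i}\Big)>0.$$

Under $\mathbb P_{\vartheta-z}$, the event $\mathcal G_\vartheta$ implies that $\hat q$ exceeds the endpoint of the parent. We now compare the two measures on this event. Below, $K$ denotes constants depending only on $\kappa,y,y'$.

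For $t\ge z'$ put $x(t)=|\log(f(t)/f(t-z))|$. The ratio $z/z'<1$ is fixed, so $x(t)\le K(z/t)(1+t^\kappa)$. For large $n$ this implies $e^{x(t)}\le Ke^{t^\kappa/2}$. Using $(r-1)^2/r\le(\log r)^2e^{|\log r|}$ and $\kappa<2$, we get
$$\chi:=\int_{z'}^\infty\frac{(f(t)-f(t-z))^2}{f(t-z)}\,dt\le Kz^2\int_{z'}^\infty t^{\kappa-3}(1+t^\kappa)^2e^{-t^\kappa/2}dt=O(z^\kappa)=O(1/n).$$
Consequently
$$\int_{z'}^\infty\frac{f(t)^2}{f(t-z)}\,dt\le\chi+2-e^{-(z'-z)^\kappa}=1+O(1/n).$$
The Cauchy–Schwarz inequality now yields
$$\mathbb P_\vartheta(\mathcal G_\vartheta)^2\le K\omega_n(\vartheta-z),\qquad\text{where }\ \omega_n(\vartheta)=\mathbb P_\vartheta(\log\hat q>\vartheta).$$
By (S3), $\limsup_n\omega_n(\vartheta)\le\eta/\Pi$ for every $\vartheta$. Integrate over $\vartheta\in[0,1]$, and use (S5) and Fatou's lemma on both sides:
$$(\delta_0-\eta/\Pi)_+^2\le K\limsup_n\int_{-1}^1\omega_n(\vartheta)\,d\vartheta\le2K\eta/\Pi.$$
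Neither $\delta_0$ nor $K$ depends on the estimator, so $\eta$ is bounded away from zero. ∎

**Proof of Theorem 3.** We modify a distribution at a sparse sequence of scales, as is usual in such impossibility proofs (compare Mossel and Ohannessian, 2015). Each modification is spread out enough to preserve regular variation, yet affects only a bounded expected number of observations.

Start from any $F_1\in\mathcal D(\xi)$. Given $F_i\in\mathcal D(\xi)$, let $\epsilon_i\le1$ be as in the hypothesis, and put $K_i=(i+1)/\epsilon_i$ and $\delta_i=1/(i+1)$. For large $n$ let $t_i=c_1/n$ and $t_i'=K_i^{1/\delta_i}t_i<1$. Define
$$\psi_i(t)=\begin{cases}K_it,&0\le t\le t_i,\\ t_i'(t/t_i')^{1-\delta_i},&t_i\le t\le t_i',\\ t,&t_i'\le t\le1.\end{cases}$$
This is an increasing bijection of $[0,1]$ with $\psi_i(t)\ge t$ and $\psi_i'\le K_i$. Put $\bar F_{i+1}=\psi_i\circ\bar F_i$. Its tail is ultimately proportional to $\bar F_i$, so $F_{i+1}\in\mathcal D(\xi)$.

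For samples of size $n$, the likelihood ratio of $F_{i+1}$ to $F_i$ has second moment
$$\Big(\int_0^1(\psi_i')^2\Big)^n\le(1+K_i^2t_i')^n\le\exp\big(c_1K_i^{2+1/\delta_i}\big).$$
This bound does not depend on $n$. By the Cauchy–Schwarz inequality and the hypothesis for $F_i$, we can choose $n=n_i$ so large that
$$\mathbb P_{F_{i+1}}\big(\bar F_i(\hat x_n)\le\epsilon_i\hat p_n\big)\le1/i.$$
For $i\ge2$ we also require $t_i'<t_{i-1}/2$ and $n_{i-1}t_i'\le1/i$. Outside the event in the last display we have, since $\epsilon_i\hat p_n\le t_i$,
$$\bar F_{i+1}(\hat x_n)\ge\psi_i(\epsilon_i\hat p_n)=(i+1)\hat p_n.$$

Choose $x_i$ with $\bar F_i(x_i)=t_i'$. These points increase to the endpoint of $F_1$, and all $F_j$ with $j\ge i$ agree on $(0,x_i]$. Hence $\bar F_i$ increases to the tail $\bar F_*$ of a continuous distribution. The total variation distance between $F_*$ and $F_{i+1}$ is at most $t_{i+1}'$. For $n=n_i$ it follows that
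$$\mathbb P_{F_*}\big(\bar F_*(\hat x_n)\ge(i+1)\hat p_n\big)\ge1-2/i.$$

It remains to check that $F_*\in\mathcal D(\xi)$. On $[x_i,x_{i+1}]$ the maps $\psi_1,\dots,\psi_{i-1}$ act linearly, so there
$$\bar F_*=\psi_i(K_1\cdots K_{i-1}\bar F_1).$$
Thus $\bar F_*=\Psi\circ\bar F_1$, where $\log\Psi(t)$ is a continuous, piecewise linear function of $\log t$. Its slopes are $1$ or $1-\delta_i$, and they tend to 1 as $t\downarrow0$. So $\Psi$ and $\Psi^{-1}$ are regularly varying at zero with index 1.

Now $Q_*(1-u)=Q_1(1-\Psi^{-1}(u))$. Membership of the domain of attraction means that $Q(1-uy)-Q(1-u)$, suitably scaled, converges locally uniformly to $(y^{-\xi}-1)/\xi$. This property therefore passes from $Q_1$ to $Q_*$. ∎

**Proof of the Corollary.** (a) If $np\to\infty$, the empirical quantile has the required property. Otherwise apply Theorem 3, along a subsequence where $np$ is bounded, with $\hat x_n=\hat q$ and $\hat p_n=p$. The equivalence for $\xi>0$ follows from the regular variation of $\bar F$ and its inverse.

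(b) The $e^{-1}$-quantile $\hat x_n$ of $\hat G_n$ would satisfy $F^n(\hat x_n)\to_pe^{-1}$. This means $n\bar F(\hat x_n)\to_p1$, contradicting (a).

(c) We may assume the estimator $\hat w_n$ is positive. Take $\hat x_n=X_{n,n}$ and $\hat p_n=\min(\hat w_n,1/n)$. Consistency would imply the hypothesis of Theorem 3. It would also make $\bar F(\hat x_n)/\hat p_n$ bounded in probability for every $F$, contradicting the conclusion.

(d) By (S3) with $\eta=0$, Theorem 3 applies with $\hat x_n=\hat q$ and $\hat p_n=p$. It gives $g(c)=0$, a contradiction. ∎

**Proof of Theorem 4.** All constants depend only on $\mathcal P$ and $\theta$, and we pass to subsequences freely. Put $G(u)=CQ(1-u)^{-\alpha}$. By (5), as $u\downarrow0$,
$$G(u)=u(1+O(u^\beta)),\qquad G'(u)=1+O(u^\beta).\tag{S6}$$
Let
$$\varepsilon_n=k^{-1/2}+(d+k/n)^\beta,\qquad \ell=L/(1+L).$$
Since $e^{\alpha L}=G(u_{k+1})/G(u_1)$, relation (S6) gives
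$$e^{\alpha L}-1=\frac{k}{nu_1}(1+o_p(1)).\tag{S7}$$
Here $nu_1$ is of exact order $nd+1$ in probability. If $d\ge k/n$, then $L=O_p(1)$. Otherwise $L=O_p(\log k)$ and $\varepsilon_n$ decays like a power of $n$. In both cases $\varepsilon_n(1+L)\to_p0$.

**Proposition 2.** *If $d\to0$, then $\ell\,|\hat\alpha-\alpha|=O_p(\varepsilon_n)$. In particular $L|\hat\alpha-\alpha|\to_p0$.*

**Proof.** Given $Z_1$ and $Z_{k+1}$, the excesses $Z_j-Z_{k+1}$, $2\le j\le k$, form an ordered i.i.d. sample on $(0,L)$. Its density is proportional to $e^{-\alpha z}(1+O_p(\varepsilon_n))$, uniformly in $z$. Its mean is therefore $L\varphi(\alpha L)(1+O_p(\varepsilon_n))$, where $L\varphi(\alpha L)=O(\ell)$, and its second moment is $O_p(\ell^2)$. Hence
$$H-L\varphi(\alpha L)=O_p(\ell\varepsilon_n+L/k)=O_p(\ell\varepsilon_n).$$
By the definition of $\hat\alpha$, the same bound holds for $L\varphi(\hat\alpha L)-L\varphi(\alpha L)$.

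The function $-\varphi'(t)=t^{-2}-e^t(e^t-1)^{-2}$ is positive and continuous. It tends to $1/12$ at zero and is equivalent to $t^{-2}$ at infinity. So it is bounded below by a multiple of $(1+t)^{-2}$. It follows that $L|\varphi(\hat\alpha L)-\varphi(\alpha L)|$ is at least a multiple of $\ell^2|\hat\alpha-\alpha|$. ∎

**Proposition 3.** *If $v\to0$, $nv\to\infty$ and $(n+1)p\le k+1$, then*
$$\alpha nv\log\frac{\hat q^{\,T}}{q_p}=(1-w)(1-nU_1)+o_p(1)+O_p\Big(np\,\varepsilon_n\Big(1+\log_+\frac k{nv}\Big)\Big).$$

**Proof.** Note that $-1/k\le w\le1$. Let $q^\circ$ be given by (10) with the true $\alpha$, so that
$$C(q^\circ)^{-\alpha}=(1-w)G(u_1)+wG(u_{k+1}),\qquad Cq_p^{-\alpha}=G(v).$$
Insert $G(u)-G(d)=(u-d)(1+O(u^\beta))$ and $(n+1)U_{k+1}=(k+1)(1+O_p(k^{-1/2}))$. Using the identity $(n+1)p=1-w+w(k+1)$, we obtain
$$nC\big((q^\circ)^{-\alpha}-q_p^{-\alpha}\big)=(1-w)(nU_1-1)+o_p(1)+O_p(np\,\varepsilon_n).$$
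The right side is $o_p(nv)$, and $G(v)\sim v$. This proves the expansion for $q^\circ$.

It remains to bound the effect of estimating $\alpha$. Let $K(t)=\log(1-w+we^{tL})$, so that $\log\hat q^{\,T}=Z_1-K(\hat\alpha)/\hat\alpha$. For some $t$ between $\alpha$ and $\hat\alpha$,
$$|\log(\hat q^{\,T}/q^\circ)|=|\hat\alpha-\alpha|\,\frac{|tK'(t)-K(t)|}{t^2}.\tag{S8}$$
In each of the following cases, $K$ is well defined between $\alpha$ and $\hat\alpha$ with probability tending to one.

*First, let $\liminf nd/k>0$.* Then $v=O(d)$ and $L=O_p(k/(nd))=O_p(1)$. We have
$$tK'(t)-K(t)=\int_0^txK''(x)\,dx=O_p(|w|L^2).$$
By Proposition 2, (S8) is $O_p(\varepsilon_n|w|L)=O_p(\varepsilon_n(1+np)/(nv))$.

*Secondly, let $nd/k\to0$ and $w\ge0$.* Then $L\to_p\infty$, $\hat\alpha-\alpha=O_p(\varepsilon_n)$ and $e^{tL}=e^{\alpha L}(1+o_p(1))$. Put $N=1/(w+(1-w)e^{-tL})$. Then
$$N=\frac{G(u_{k+1})}{C(q^\circ)^{-\alpha}}(1+o_p(1))=\frac k{nv}(1+o_p(1)).$$
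The function $K$ is convex and non-negative on $[0,\infty)$, with $K(0)=0$ and $K'(t)=LwN$, and $wN\le1$. Therefore
$$0\le tK'(t)-K(t)=wN\log N-(1-wN)K(t)\le wN\log N.$$
As $wN=O_p(p/v)$, (S8) is $O_p\big(\varepsilon_n(p/v)(1+\log_+(k/(nv)))\big)$.

*Finally, let $nd/k\to0$ and $w<0$.* Then $np<1$ and $nd\sim nv$. By (S7), $|w|e^{tL}=O_p(1/(nv))$. Hence $|K(t)|+|K'(t)|=O_p(L/(nv))$, and (S8) is $O_p(\varepsilon_nL/(nv))=o_p(1/(nv))$. ∎

**Proof of Theorem 4** (*cont'd*).

*Part (a) and the limit law in (c).* Write $\bar d=\max(d,u_*)$. With $k=\lceil nu_*\rceil$ we have $\varepsilon_n=O(\bar d^{\,\beta})$. By (S7), $\hat d$ is of exact order $\bar d$ in probability.

Since $\hat d\ge u_*$, the first line of (12) can be used only if $p<u_*$. In that case Proposition 3 applies and gives an error $O_p((1+npB_n)/(nv))$. The empirical quantile has error $O_p((1+\sqrt{np})/(nv))$, by (S6) and $nU_{\lfloor np\rfloor+1}=np+O_p(1+\sqrt{np})$.

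We check that (12) selects the better of these bounds, up to a constant. Put $x_n=np\,\bar d^{\,2\beta}$, so that $\sqrt{np}\,B_n\ge\sqrt{x_n}$. If $x_n=O(1)$, then $p=O(u_*)$ and $v=O(\bar d)$, and it follows that $\sqrt{np}\,B_n=O(1)$. This is immediate when $v\ge u_*$, while for $v<u_*$
$$\sqrt{np}\,B_n\le\sqrt{v/u_*}\,\big(1+\log(u_*/v)\big)=O(1).$$
There are now three cases.

* If $x_n\to0$, then $\hat q^{\,T}$ is selected with probability tending to one, and $npB_n=O(\sqrt{np})$.
* If $x_n\to\infty$, then the empirical quantile is selected with probability tending to one, and $\sqrt{np}=O(npB_n)$.
* If $x_n$ has a positive finite limit, the two bounds are of the same order.

This proves (a). If $npB_n\to0$, then $x_n\to0$ and $w\to0$. The limit law in (c) then follows from Proposition 3.

*The lower bound in (c).* Let $\bar F_0(x)=x^{-\alpha_0}$ for $x\ge1$, with $\alpha_0=(\alpha_-+\alpha_+)/2$. Fix $t'>t$ and $J$. Truncate $F_0$ at the masses $d_j=d+jt'/n$, $0\le j\le J$, and write $v_j$ and $q_{p,j}$ for the corresponding levels and quantiles. Then
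$$v_j/v\to1,\qquad \alpha_0nv\log(q_{p,j}/q_{p,0})\to-jt'.$$
For large $n$ the events $\{\alpha_0nv_j\log(\hat q/q_{p,j})\in I\}$ are therefore disjoint. By (S1), at least one of them has probability at most $1/\sum_{j\le J}e^{-jt'}+o(1)$ under its own model. Letting $J\to\infty$ and $t'\downarrow t$ sufficiently slowly gives the claim.

*Part (b).* The bound just proved, with $I=(-1,1)$, accounts for the term $1/(nv)$ of $r_n$. It remains to treat the other term, so let $p>0$.

We compare $F_0$ with a parent $\bar F_1=\psi\circ\bar F_0$, both truncated at $T=d^{-1/\alpha_0}$. We will choose $\psi$ with $\int_0^1(\psi'-1)^2\le1/n$ and $\psi(d)\le d$. The $\chi^2$ divergence between the two truncated laws is then at most $2/n$ for large $n$. The Kullback–Leibler divergence between the samples is thus at most 2. By Tsybakov (2009, Theorem 2.2), every test between them has an error probability of at least $e^{-2}/4$. It therefore suffices to separate the two log-quantiles by a multiple of $\min\{\sqrt{np},npB_n\}/(nv)$.

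The quantile in the second model is $\bar v^{-1/\alpha_0}$, where $\bar v$ solves
$$\psi(\bar v)-\psi(d)=p(1-\psi(d)).\tag{S9}$$
Put $p'=v-d=(1-d)p$.

*First, let $v\ge e^{-4}u_*$.* Then $B_n=O(v^\beta)$. Take $\delta=\min\{(np)^{-1/2},(v/2)^\beta\}$. Let $\psi'$ equal $1+\delta$ on $(v-p'/2,v)$, equal $1-\delta$ on $(v,v+p'/2)$, and equal 1 elsewhere. The perturbation is supported above $v/2$, so $F_1\in\mathcal P$. Also $\psi(d)=d$, so $v'=v$, and $\int(\psi'-1)^2\le\delta^2p\le1/n$. By (S9),
$$v-\bar v=\frac{\delta p'}{2(1+\delta)}.$$
The log-quantiles thus differ by at least a multiple of $\delta p/v$, as required.

*Secondly, let $v<e^{-4}u_*$.* Here we change the index above a threshold, in the spirit of Hall and Welsh (1984). Take $\delta=u_*^\beta/(2+2/\beta)$, and let $\psi(u)=u_*(u/u_*)^{1+\delta}$ for $u\le u_*$ and $\psi(u)=u$ otherwise. Then
$$\int_0^1(\psi'-1)^2=\frac{u_*\delta^2}{1+2\delta}\le\frac1n.$$
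The parent $F_1$ has the form (5) with $\alpha=\alpha_0(1+\delta)$ and $C=u_*^{-\delta}\to1$. Writing $u=x^{-\alpha_0}$, we have $r(x)=0$ for $u<u_*$. For $u>u_*$ we have $1+r(x)=(u_*/u)^\delta/(1+\delta)$, so that for large $n$
$$|r(x)|\le\delta\big(1+\log(u/u_*)\big)\le u^\beta/2\le u^{\beta(1+\delta)}=x^{-\alpha\beta}.$$
Hence $F_1\in\mathcal P$.

Put $\zeta=\frac\delta2\log(u_*/v)$, which tends to zero because $nv\to\infty$. The second model is a neighbouring one, since
$$0\le v-v'\le d-\psi(d)\le\delta d\log(u_*/d)\le2\zeta v.$$
On $(0,2v]$ we have $\psi'\le(1+\delta)(2v/u_*)^\delta\le e^{-\zeta}$, while the right side of (S9) is at least $p'$. So either $\bar v\ge2v$ or $\bar v-d\ge(1+\zeta)p'$. In both cases $\bar v-v\ge\zeta p'$ for large $n$. The log-quantiles therefore differ by at least a multiple of $\zeta p/v$, which is of the order of $pB_n/v$. This proves (b).

*Part (d).* For $\pi\equiv\Pi$, the function $\tau$ is the inverse of $-\log S$ on $[c,\infty)$. The derivative of $-\log S$ is
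$$\frac{\sum_jR^je^{-sR^j}}{\sum_je^{-sR^j}},$$
which lies between 1 and a constant. Thus $\tau$ is Lipschitz, and $\tau(s+E)$ has a density bounded uniformly in $s\ge c$. Moreover,
$$\mathbb P\big(s<\tau(s+E)<Rs\big)=e^s\big(S(s)-S(Rs)\big)=\Pi.\tag{S10}$$

Suppose that $nd\le\log^2k$. Then $\varepsilon_n$ decays like a power of $n$. By (S6) and Proposition 2,
$$nG(u_{k+1})=(k+1)(1+O_p(\varepsilon_n)),\qquad \tilde Y=nu_1\big(1+O_p(\varepsilon_n\log k)\big)=nu_1+o_p(1).$$
Let $\tilde q_1$ be the expression in the first line of (11), and put $s_n=nd+c=nv+o(1)$. Then
$$n\bar F(\tilde q_1)=a\tau(\tilde Y+c)\big(1+O_p(\varepsilon_n\log k)\big)=a\tau(s_n+nU_1)+o_p(1).$$
Since $nU_1$ converges to $E$ in total variation, (S10) and the bound on the density show that $\tilde q_1$ succeeds with probability tending to $\Pi$.

If $nd$ is bounded, then $\tilde q=\tilde q_1$ with probability tending to one. If $nd\to\infty$, then $X_{n,n}$ succeeds with probability tending to one. For $nd\le\log^2k$, both lines of (11) then succeed simultaneously with limiting probability $\Pi$. Finally, for $nd>\log^2k$,
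$$\tilde Y=(k+1)\frac{u_1}{u_{k+1}}(1+o_p(1))$$
exceeds $\log k$ with probability tending to one, and on that event $\tilde q=X_{n,n}$. This covers all cases. ∎
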